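# A short proof of the exactness of a convex relaxation on the unitary group

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaubert, Qu and Sridharan proved that a minimum of finitely many affine functions with gradients $P_i-P_0$, where $P_0,\dots,P_m$ are unitary, attains its maximum over the spectral norm unit ball at a unitary matrix. We give a short proof that uses only the spectral theorem and the Cauchy–Schwarz inequality. It turns any feasible point into a unitary one that is at least as good, by an explicit formula borrowed from Halmos's work on positive approximation. For real data, the same formula yields an exact convex relaxation over $SO(n)$ when $n$ is even and $P_0\in SO(n)$.

## 1. Introduction

### 1.1. Main result

Let $U(n)$ be the group of $n\times n$ unitary matrices, and let $B(n)$ be the set of complex $n\times n$ matrices of spectral norm at most $1$. Given $P_0,\dots,P_m\in U(n)$ and $c_0,\dots,c_m\in\mathbb R$, put

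$$\phi(X)=\min_{1\leqslant i\leqslant m}\ \langle P_i-P_0,X\rangle+c_i-c_0, \tag{1}$$

where $\langle A,X\rangle=\operatorname{Re}\operatorname{trace}(A^*X)$. Gaubert, Qu and Sridharan [GQS16, Theorem 2.1] established that

$$\max_{X\in U(n)}\phi(X)=\max_{X\in B(n)}\phi(X). \tag{2}$$

The left-hand side is a non-convex problem, while the right-hand side is a semidefinite program. We prove (2) by showing that, for every $X\in B(n)$, the matrix

$$Y=P_0\big(K-(I_n+K^2)^{1/2}\big),\qquad\text{where } K=\tfrac12(P_0^*X-X^*P_0), \tag{3}$$

is unitary and satisfies $\phi(Y)\geqslant\phi(X)$. The complete proof consists of Lemma 2.1 and one further inequality.

### 1.2. Motivation from optimal control

Max-plus methods such as McEneaney's [McE07] approximate a value function by the lower or upper envelope of a finite family of basis functions. This family grows at every time step and has to be pruned. In quantum gate synthesis [SGJM10, SMGJ14], the states lie in $SU(n)$, and one takes the minimum of the functions $X\mapsto\langle P_i,X\rangle+c_i$. The function of index $0$ is redundant if $\phi\leqslant0$ on the state space. Sridharan, McEneaney, Gu and James [SMGJ14] proposed testing this by enlarging $SU(n)$ to $U(n)$, and then to $B(n)$. Identity (2) says that the second enlargement loses nothing.

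### 1.3. Discussion of the results

The only earlier proof of (2) that we know is the one in [GQS16], which also appears in the arXiv version of [GQS14]. It first replaces $\phi$ by a smooth log-exp approximation. The smoothed problem is treated using a singular value decomposition, first-order optimality conditions, a Schur complement analysis of the tangent cone of $B(n)$, and strict convexity of the Frobenius norm. The smoothing is then removed using the Arzelà–Ascoli theorem, and a unitary maximizer is obtained as a cluster point.

The proof below needs none of these steps. Its idea is that subtracting $P_0H$ from $X$, with $H$ positive semidefinite, cannot decrease any of the affine functions in (1). It therefore suffices to write $P_0^*X$ as a unitary matrix plus a positive semidefinite one. The skew-Hermitian part of this unitary matrix must be that of $P_0^*X$, which leads to (3).

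Both ingredients are classical. The monotonicity just mentioned expresses the fact that a linear form is maximized over $B(n)$ at a unitary polar factor of its gradient. The decomposition is essentially due to Halmos [Hal72]. He showed that the distance from $A+\mathrm iC$ (with $A,C$ Hermitian) to the positive operators is the least $r\geqslant\|C\|$ for which $A+(r^2I-C^2)^{1/2}$ is positive; see also Higham [Hig88] for real matrices. Lemma 2.1 corresponds to $r=1$. We prove it from scratch and use no result of these papers. Our contribution is the observation that this decomposition gives (2) directly.

The argument also gives somewhat more than (2). The matrices $P_1,\dots,P_m$ need only lie in $B(n)$, and the rounding (3) depends neither on them nor on the $c_i$. For real data it fixes the sign of $\det Y$. This gives an exact relaxation over $SO(n)$ when $n$ is even and $P_0\in SO(n)$ (Corollary 2.1), extending the case of $SO(2)$ noted in [GQS16, Remark 2.2]. Ramachandran, Shu and Wang [RSW25] obtained exact spectral norm relaxations over $O(n)$ and $SO(n)$ for a different class of problems, with linear objectives depending on the diagonal and constraints on the strictly upper triangular entries.

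### 1.4. Summary of notation

We write $X^*$ for the conjugate transpose, $I_n$ for the identity matrix, $|v|$ for the Euclidean norm of a vector, and $\|X\|$ for the spectral norm of a matrix. The notation $H\succcurlyeq0$ means that $H$ is Hermitian positive semidefinite, and $H^{1/2}$ is then its positive semidefinite square root. The real matrices in $B(n)$ form the set $B_{\mathbb R}(n)$, and $O(n)$ and $SO(n)$ are the orthogonal and special orthogonal groups. The imaginary unit is $\mathrm i$.

## 2. Rounding a contraction to a unitary matrix

**Lemma 2.1.** *Every $Z\in B(n)$ can be written as $Z=U+H$ with $U\in U(n)$ and $H\succcurlyeq0$.*

*Proof.* The matrix $K=\frac12(Z-Z^*)$ is skew-Hermitian and $\|K\|\leqslant1$, so $I_n+K^2=I_n-K^*K\succcurlyeq0$. Set

$$S=(I_n+K^2)^{1/2},\qquad U=K-S,\qquad H=Z-U=\tfrac12(Z+Z^*)+S. \tag{4}$$

Since $S$ is a polynomial in $K^2$, it commutes with $K$, and so $U^*U=(-K-S)(K-S)=S^2-K^2=I_n$.

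The matrix $H$ is Hermitian. Suppose that $Hv=\lambda v$ with $|v|=1$. As $\operatorname{Re}(v^*Uv)=-v^*Sv$, we have

$$1\geqslant|Zv|^2=|Uv+\lambda v|^2=1-2\lambda\,v^*Sv+\lambda^2 .$$

Since $v^*Sv\geqslant0$, this rules out $\lambda<0$. □

**Theorem 2.1.** *Let $P_0\in U(n)$, $P_1,\dots,P_m\in B(n)$ and $c_0,\dots,c_m\in\mathbb R$, and define $\phi$ by (1). For every $X\in B(n)$, the matrix $Y$ in (3) is unitary and $\phi(Y)\geqslant\phi(X)$. In particular, the set of maximizers of $\phi$ over $B(n)$ contains a unitary matrix.*

*Proof.* Write $P_0^*X=U+H$ as in (4), so that $Y=P_0U$ is unitary and $X-Y=P_0H$. Diagonalize $H=\sum_j\lambda_jv_jv_j^*$, with $\lambda_j\geqslant0$ and $|v_j|=1$. For every $i$, the Cauchy–Schwarz inequality gives

$$\langle P_i-P_0,\,Y-X\rangle=\langle P_0-P_i,\,P_0H\rangle=\sum_j\lambda_j\Big(1-\operatorname{Re}\big((P_iv_j)^*P_0v_j\big)\Big)\geqslant0 .$$

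Hence $\phi(Y)\geqslant\phi(X)$. For the last assertion, take for $X$ a maximizer of the continuous function $\phi$ on the compact set $B(n)$. □

This completes the proof of (2). We turn to the real version, [GQS16, Theorem 2.2], to which the explicit formula adds a conclusion about the determinant.

**Theorem 2.2.** *Let $P_0\in O(n)$, $P_1,\dots,P_m\in B_{\mathbb R}(n)$ and $c_0,\dots,c_m\in\mathbb R$. Then $\phi$ attains its maximum over $B_{\mathbb R}(n)$ at an orthogonal matrix $Y$ with $\det Y=(-1)^n\det P_0$.*

*Proof.* Apply Theorem 2.1 to a maximizer $X$ of $\phi$ over $B_{\mathbb R}(n)$. The matrices in (4), with $Z=P_0^*X$, are real. Thus $Y=P_0U$ is orthogonal, and it is again a maximizer.

The orthogonal matrix $-U=S-K$ satisfies $v^\top(-U)v=v^\top Sv\geqslant0$ for all real $v$, so $-1$ is not one of its eigenvalues. Its non-real eigenvalues come in conjugate pairs of modulus $1$. Therefore $\det(-U)=1$, and $\det Y=(-1)^n\det P_0$. □

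**Corollary 2.1.** *In the setting of Theorem 2.2, suppose that $n$ is even and $P_0\in SO(n)$. Then*

$$\max_{X\in SO(n)}\phi(X)=\max_{X\in B_{\mathbb R}(n)}\phi(X).$$

*Proof.* The maximizer given by Theorem 2.2 has determinant $1$. □

**Example 2.1.** The corollary fails for every odd $n\geqslant3$, even when all the $P_i$ lie in $SO(n)$. Take $P_0=I_n$ and $c_0=0$. Let $P_1,\dots,P_m$ be all the diagonal matrices in $SO(n)$, and let $c_i=\operatorname{trace}P_i$ for $i\geqslant1$. Since $P_1+\dots+P_m=0$,

$$\phi(X)=\min_{1\leqslant i\leqslant m}\langle P_i,X+I_n\rangle-\operatorname{trace}X\leqslant-\operatorname{trace}X,$$

and $\phi(-I_n)=n$. Every $X\in SO(n)$ has the eigenvalue $1$, because $n$ is odd, and so satisfies $\phi(X)\leqslant n-2$.

The companion result for spheres, [GQS16, Proposition 2.2], can also be proved without smoothing. We use the same norming vector as in that paper, and move against it.

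**Proposition 2.1.** *Let $N$ be a norm on $\mathbb R^n$ with dual norm $N^*$. Let $p_0,\dots,p_m\in\mathbb R^n$ satisfy $N^*(p_0)=1$ and $N^*(p_i)\leqslant1$ for all $i$, and let $c_0,\dots,c_m\in\mathbb R$. Then*

$$\psi(x)=\min_{1\leqslant i\leqslant m}\ (p_i-p_0)\cdot x+c_i-c_0$$

*has the same maximum on the unit ball of $N$ as on its unit sphere.*

*Proof.* Choose $y$ with $N(y)=1=p_0\cdot y$. Given $x$ in the unit ball, there is by continuity some $t\geqslant0$ with $N(x-ty)=1$. For every $i$ we have $(p_i-p_0)\cdot(-ty)=t(1-p_i\cdot y)\geqslant0$, so $\psi(x-ty)\geqslant\psi(x)$. □

**Remark 2.1.** For $n\geqslant3$, one cannot replace $U(n)$ by $SU(n)$ in (2), even when all the $P_i$ lie in $SU(n)$. Take $m=1$, $P_0=I_n$ and $P_1=e^{2\pi\mathrm ik/n}I_n$ with $k\in\{1,2\}$. Then $P_1-P_0$ is a positive multiple of the unitary matrix $W=\mathrm ie^{\pi\mathrm ik/n}I_n$, so $W$ is the unique maximizer of $\phi$ over $B(n)$. Its determinant $\mathrm i^n(-1)^k$ differs from $1$ for at least one of the two values of $k$.
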